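# Optimal testing for additivity from mixed wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what the mixed coefficients of an isotropic wavelet expansion, those with a wavelet factor in at least two coordinates, reveal about additivity. Every periodized Daubechies wavelet has a critical index $s^*$, independent of the dimension $d$: the vanishing of these coefficients forces a periodic $H^s$ function to be additive if and only if $s\ge s^*$. For the Haar wavelet $s^*=1.653\ldots$. We then study Gaussian regression on a dyadic grid with known noise level, the interaction lying in a periodic Sobolev ball of known smoothness $s>d/2$. If $s<s^*$, no test based on the mixed coefficients is uniformly consistent. If $s>s^*$, the minimax rate among such tests is $\max\{n^{-(s-s^*)/(2s)},n^{-2s/(4s+d)}\}$, except that a factor $\sqrt{\ln n}$ is left open when the two exponents coincide.

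**Keywords** Additive models · Daubechies wavelets · Minimax testing · Nonparametric regression · Transfer operators

## 1 Introduction

Let a response function be observed on a dyadic grid,

$$y_{\mathbf k}=f(2^{-L}\mathbf k)+\sigma\varepsilon_{\mathbf k},\qquad \mathbf k\in\{0,\dots,2^L-1\}^d,\quad n=2^{dL},\quad d\ge2, \tag{1}$$

with independent standard normal errors and known $\sigma>0$. Write

$$f(\mathbf x)=\mu+\sum_{l=1}^d f_l(x_l)+f_0(\mathbf x), \tag{2}$$

where $f_0$ is an *interaction*, that is, a function orthogonal in $L^2([0,1]^d)$ to all additive functions. Tests of $f_0\equiv0$ go back to Tukey (1949). Nonparametric versions include those of Barry (1993), Eubank et al. (1995), Härdle et al. (2001) and De Canditiis and Sapatinas (2004).

Abramovich, De Feis and Sapatinas (2009), hereafter ADS, posed the problem in minimax form. Their tests use only the *mixed* coefficients of the usual isotropic wavelet transform. For $d=2$ these form the diagonal subband. They vanish for every additive function, so the main effects drop out however rough they are.

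In their equation (10), ADS identify $f_0$ with the mixed part of the expansion. This identification is incorrect, because a basis function $\psi_{jk_1}(x_1)\phi_{jk_2}(x_2)$ depends on both variables as soon as $j\ge1$. Under their assumption that the wavelet is more regular than the alternative, some interactions of fixed size have no mixed coefficients at all (Remark 1). Their Theorems 2 and 3 therefore fail for the tests as defined. Their rate, which is $n^{-2s/(4s+d)}$ for Sobolev balls, can still be attained there by a standard $\chi^2$ test on the Fourier coefficients with two or more nonzero indices (cf. Ingster and Sapatinas 2009).

This leaves a question that does not seem to have been asked: *when do the mixed coefficients determine additivity, and how small an interaction can they detect?* We answer it for all Daubechies wavelets and periodic Sobolev classes.

Let the wavelet have $N$ vanishing moments and Sobolev regularity $r$. Invisible interactions exist in $H^s$ precisely when $s$ is below a critical index $s^*\in[N+r,2N)$. They can thus be much smoother than the wavelet itself. For $s>\max(s^*,d/2)$, and apart from one borderline case, the best rate obtainable from the mixed coefficients is

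$$\rho_n=\max\left\{n^{-\frac{s-s^*}{2s}},\ n^{-\frac{2s}{4s+d}}\right\}. \tag{3}$$

Discarding the other coefficients costs a power of $n$ in low dimensions, and does not change the rate in high dimensions.

The index $s^*$ comes from the eigenvalue of a nonlinear operator. The closest earlier results that we know are those of Eirola (1992) and Villemoes (1994), who express $r$ through a linear transfer operator. Our operator adds a least squares step of the kind used in Kalman filtering on trees (Chou et al. 1994). It is monotone and homogeneous, as in nonlinear Perron–Frobenius theory (Lemmens and Nussbaum 2012), and the main difficulty is that it degenerates along four lines.

Three other lines of work are related. Golubov (1964) showed that very fast decay of all Haar coefficients forces a continuous function to be constant. Ayoush et al. (2021) study integrability and singularities of martingales with linearly constrained increments. Hyperbolic wavelet bases, unlike isotropic ones, do respect the decomposition (2); see Lippert et al. (2021).

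Section 2 sets up the problem and Sect. 3 states the results. Section 4 works out the Haar case, and Sect. 5 lists what remains open. The general proofs are in the Appendix.

## 2 Formulations and definitions

### 2.1 Mixed wavelet coefficients

Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet of order $N\ge1$. The filters $h(t)=2^{-1/2}\sum_kh_ke^{\mathrm ikt}$, with real $h_k$, and $g(t)=e^{\mathrm it}\,\overline{h(t+\pi)}$ satisfy $h(0)=1$ and

$$|h(t)|^2=c_N\int_t^\pi\sin^{2N-1}y\,dy,\qquad |h(t)|^2+|h(t+\pi)|^2=1 \tag{4}$$

(Daubechies 1992, Chap. 6). Any choice of phase is allowed, so symlets are included. The case $N=1$ is the Haar wavelet. Put $r=\sup\{\tau:\phi\in H^\tau(\mathbb R)\}$. Since $\hat\phi(t)=O(1/|t|)$ (Daubechies 1992, Sect. 7.1), we have $r\ge1/2$.

Let $\phi_{jk}$ and $\psi_{jk}$, $j\ge0$, be the periodized dilates and translates. For $S\subset\{1,\dots,d\}$, the coefficients of type $S$ and level $j$ are the inner products of $f$ with

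$$\prod_{l\in S}\psi_{jk_l}(x_l)\prod_{l\notin S}\phi_{jk_l}(x_l).$$

They are *mixed* if $|S|\ge2$. Their discrete versions, for $j<L$, are given by the orthogonal periodic wavelet transform of the array $n^{-1/2}f(2^{-L}\mathbf k)$. Transforming $n^{-1/2}y_{\mathbf k}$ instead gives the empirical coefficients, which carry independent $N(0,\sigma^2/n)$ errors.

### 2.2 Testing from mixed coefficients

Let $H^s$ be the periodic Sobolev space, with $\|f\|_{H^s}^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\hat f(\nu)|^2$. For $s>d/2$ and $M>0$ we test

$$H_0:f_0\equiv0\quad\text{against}\quad H_1:f_0\in\mathcal F(\rho)=\{\text{interactions with }\|f_0\|_{H^s}\le M,\ \|f_0\|_2\ge\rho\}.$$

The main effects are unrestricted. A *mixed test* is a test that depends on the data only through the empirical mixed coefficients.

**Definition 1** A sequence $\rho_n$ is the minimax rate for mixed tests if both conditions below hold.

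(i) Whenever $\rho_n'=o(\rho_n)$, the infimum over mixed tests of the level plus the maximal Type II error on $\mathcal F(\rho_n')$ tends to one.

(ii) For all $\alpha,\beta\in(0,1)$ there are a constant $C$ and level-$\alpha$ mixed tests whose maximal Type II error on $\mathcal F(C\rho_n)$ is at most $\beta$ for large $n$.

*Remark 1* Take any compactly supported orthonormal wavelet of Hölder regularity greater than $s$, and put

$$f_0(\mathbf x)=\cos(4\pi x_2)\int\psi_{00}(x_1+2^{-L}y)\,\phi(y)\,dy .$$

These interactions are bounded in every Besov space $B^s_{p,q}$, and $\|f_0\|_2^2\to1/2$. The only nonzero discrete wavelet coefficient of the factor in $x_1$ is at level $0$. At that level the wavelet coefficient of $\cos4\pi x_2$ is zero, since this function has period $1/2$. Hence the power of every mixed test against any multiple of $f_0$ equals its level.

### 2.3 Wavelet coefficients in the frequency domain

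Represent $\mathbb T=\mathbb R/2\pi\mathbb Z$ by $(-\pi,\pi]$, and call the points of $\mathbb T^d$ *nodes*. The *children* of $\xi$ are the $2^d$ solutions of $2\theta=\xi$. Let $\Theta_j=\{2\pi2^{-j}\nu:\nu\in\mathbb Z^d\}\subset\mathbb T^d$, and let $\Theta_j^0$ consist of those of its nodes with at least two nonzero coordinates.

Let $w_j^S(\xi)$, $\xi\in\Theta_j$, be the unitary discrete Fourier transform of the coefficients of type $S$ and level $j$. Put $a_j=w_j^\emptyset$. The pyramid algorithm reads

$$w_j^S(\xi)=\sum_{2\theta=\xi}\ \prod_{l\in S}g(\theta_l)\prod_{l\notin S}h(\theta_l)\ a_{j+1}(\theta). \tag{5}$$

For $f\in H^s$ with $s>d/2$,

$$a_j(\xi)=\sum_{\nu:\,2\pi2^{-j}\nu\equiv\xi}\hat f(\nu)\prod_{i=j+1}^L\prod_{l=1}^dh(2\pi2^{-i}\nu_l). \tag{6}$$

With $L=\infty$, the same formulas describe the continuous coefficients of any $f\in L^2$.

Define the trigonometric polynomials

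$$A_1(t)=\Big(\frac{1+e^{\mathrm it}}2\Big)^Nh(t),\qquad B_1(t)=\frac{g(t)}{(1-e^{\mathrm it})^N},$$

and set $A(\theta)=A_1(\theta_1)A_1(\theta_2)$ and $B(\theta)=B_1(\theta_1)B_1(\theta_2)$ on $\mathbb T^2$. By (4), $B$ has no zeros.

For $S=\{l,l'\}$, write $\theta^S=(\theta_l,\theta_{l'})$ and $h_S(\theta)=\prod_{i\notin S}h(\theta_i)$. The scaled mixed differences

$$u_j(\xi)=4^{Nj}(1-e^{\mathrm i\xi_l})^N(1-e^{\mathrm i\xi_{l'}})^Na_j(\xi)$$

satisfy, by (5),

$$u_j(\xi)=\sum_{2\theta=\xi}A(\theta^S)h_S(\theta)u_{j+1}(\theta),\qquad 4^{N(j+1)}w_j^S(\xi)=\sum_{2\theta=\xi}B(\theta^S)h_S(\theta)u_{j+1}(\theta). \tag{7}$$

## 3 Main results

### 3.1 The critical smoothness

The second sum in (7) is observable, so any multiple of it may be subtracted from the first. Choosing the best multiple leads to the following operator on positive functions on $\mathbb T^2$:

$$TP(\xi)=\min_{z\in\mathbb C}\ \sum_{2\theta=\xi}P(\theta)\,|A(\theta)-zB(\theta)|^2. \tag{8}$$

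**Theorem 1** *For every Daubechies wavelet there is a unique $\lambda>0$ such that $TP=\lambda P$ for some function $P$ bounded above and away from zero. The index*

$$s^*=2N+\tfrac12\log_2\lambda \tag{9}$$

*satisfies $N+r\le s^*<2N$. For the Haar wavelet, $s^*=1+\frac12\log_2x_0=1.653\ldots$, where $x_0$ is the largest root of $x^3+x^2-9x+1$.*

**Theorem 2** *Fix a Daubechies wavelet, $d\ge2$ and $s\ge0$.*

*(a) If $s\ge s^*$, then every $f\in L^2$ with $f_0\in H^s$ whose continuous mixed coefficients all vanish is additive.*

*(b) If $s<s^*$, there is a nonzero interaction in $H^s$ whose continuous mixed coefficients all vanish.*

### 3.2 A minimax mixed test for additivity

Let $z(\xi)$ be the minimizer in (8) for the eigenfunction $P$, and let $Y_j^S$ be the empirical version of $w_j^S$. Given a pair $S$ and a horizon $J\le L$, put $\hat u_J^J=0$. For $j=J-1,J-2,\dots$, define

$$\hat u_j^J(\xi)=z\,4^{N(j+1)}Y_j^S(\xi)+\sum_{2\theta=\xi}(A-zB)(\theta^S)\,h_S(\theta)\,\hat u_{j+1}^J(\theta). \tag{10}$$

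Here $z=(A/B)(\xi^S/2)$ when $j=J-1$, and $z=z(\xi^S)$ otherwise.

For $\xi\in\Theta_j^0$, let $S$ index two coordinates of largest modulus, and let $t(\xi)$ be the second largest modulus. Split $\Theta_j^0$ into the blocks

$$\mathcal B_{ji}=\{\xi\in\Theta_j^0:2^{-i-1}\pi<t(\xi)\le2^{-i}\pi\},\qquad0\le i<j,$$

and set

$$D_{ji}=2^{jd-i(d-1)},\qquad J_{ji}=\Big\lfloor\frac1{2s}\log_2\frac n{\sqrt{D_{ji}}}\Big\rfloor+1,\qquad j_n=\Big\lfloor\frac{2\log_2n}{4s+d}\Big\rfloor .$$

For $j\le j_n$ and $s>d/2$ one has $j<J_{ji}\le L$. The test statistic is

$$U=\sum_{j=1}^{j_n}\sum_{i<j}\sum_{\xi\in\mathcal B_{ji}}|\hat X_j(\xi)|^2,\qquad \hat X_j(\xi)=4^{-Nj}\,t(\xi)^{-N}\,\hat u_j^{J_{ji}}(\xi). \tag{11}$$

Under $H_0$ it is a quadratic form in the errors alone. Let $\varphi_n$ reject when $U$ exceeds its null $(1-\alpha)$-quantile.

**Theorem 3** *Fix a Daubechies wavelet, and consider model (1) with $s>d/2$ and $\sigma$ known.*

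*(a) If $s<s^*$, there is $c>0$ such that, for every $L\ge2$, some $f_0\in\mathcal F(c)$ has all its discrete mixed coefficients equal to zero.*

*(b) If $s>s^*$ and $d(s-s^*)\ne4ss^*$, then (3) is the minimax rate for mixed tests, and $\varphi_n$ attains it.*

*(c) If $d(s-s^*)=4ss^*$, then (3) satisfies Definition 1(i), and $\varphi_n$ satisfies Definition 1(ii) with $\rho_n\sqrt{\ln n}$ in place of $\rho_n$.*

*Remark 2* The first term in (3) is the price of recovering a single coarse coefficient of $f_0$. With horizon $J$, the estimator (10) has bias at most of order $2^{-J(s-s^*)}$ and standard deviation at most of order $2^{Js^*}n^{-1/2}$. Balancing the two gives that term. The matching lower bound is a two-point argument, as is usual for linear functionals (Donoho 1994).

*Remark 3* If $d\le4s^*$, the first term in (3) dominates for every $s>s^*$. If $d\ge6s^*$, the second dominates for every $s>d/2$, and $\varphi_n$ is then rate-optimal among all tests.

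## 4 An example: the Haar wavelet

Put $\mathsf c(t)=\cos^2(t/2)$ and $\mathsf s(t)=\sin^2(t/2)$. For the Haar wavelet, $A_1(t)=e^{\mathrm it}\mathsf c(t)$ and $B_1=-1/2$. Summing over the two points $t$ and $t+\pi$ gives

$$\sum\mathsf c=\sum\mathsf s=1,\qquad\Big|\sum\mathsf cA_1\Big|^2=\mathsf c(2t),\qquad\sum\mathsf sA_1=0,$$

$$\sum\mathsf c|A_1|^2=\mathsf c(2t)+\tfrac14\mathsf s(2t),\qquad\sum\mathsf s|A_1|^2=\tfrac14\mathsf s(2t).$$

Take $P=\mathsf c\otimes\mathsf c+b_1(\mathsf c\otimes\mathsf s+\mathsf s\otimes\mathsf c)+b_2\,\mathsf s\otimes\mathsf s$, and put $\Sigma=1+2b_1+b_2$. Since $TP=\sum P|A|^2-|\sum PA\bar B|^2/\sum P|B|^2$, we get

$$TP=\Big(1-\frac1\Sigma\Big)\mathsf c\otimes\mathsf c+\frac{1+b_1}4(\mathsf c\otimes\mathsf s+\mathsf s\otimes\mathsf c)+\frac\Sigma{16}\,\mathsf s\otimes\mathsf s. \tag{12}$$

Thus $TP=\lambda P$ means $\Sigma=1/(1-\lambda)$, $b_1=1/(4\lambda-1)$ and $b_2=\Sigma/(16\lambda)$. The relation $\Sigma=1+2b_1+b_2$ becomes $x^3+x^2-9x+1=0$ for $x=4\lambda$. The root $x_0=2.474\ldots$ makes $b_1$ and $b_2$ positive, which gives the value of $s^*$ in Theorem 1.

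By Remark 3, mixed Haar tests never attain the unrestricted rate when $d\le6$. When $d\ge10$, they attain it for every $s>d/2$. The table lists the exponent of $1/n$ in the rate for a few cases.

| $(d,s)$ | (2, 1.5) | (2, 2) | (2, 4) | (6, 6) | (10, 6) |
|---|---|---|---|---|---|
| All tests | 0.375 | 0.400 | 0.444 | 0.400 | 0.353 |
| Mixed Haar tests | inconsistent | 0.087 | 0.293 | 0.362 | 0.353 |

## 5 Concluding remarks

One index governs both what the mixed coefficients determine and what they can detect in noise. We have a closed form for it only when $N=1$. For other orders, any $Q$ bounded above and away from zero gives the bounds $\inf(TQ/Q)\le\lambda\le\sup(TQ/Q)$, by monotonicity.

We have not determined the testing rate at $s=s^*$ or the logarithmic factor in Theorem 3(c). Adaptation to unknown $s$, and Besov balls with $p\ne2$, are also open.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$, levels or nodes. We use repeatedly that, by (4),

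$$c\le\prod_{i=1}^m|A_1(2^{-i}t)|\le\prod_{i=1}^m|h(2^{-i}t)|\le1,\qquad|t|\le\pi,\quad m\le\infty. \tag{13}$$

### Proof of Theorem 1

Fix $\xi\in\mathbb T^2$ and any positive $P$. Sums run over the four children of $\xi$. The minimizer in (8) is $z=\sum PA\bar B/\sum P|B|^2$, so $|z|\le\max|A/B|$. Put

$$W=A-zB,\qquad p(\theta)=\frac{P(\theta)|W(\theta)|^2}{TP(\xi)},\qquad\Delta(\theta,\theta')=A(\theta)B(\theta')-A(\theta')B(\theta).$$

Lagrange's identity gives

$$TP(\xi)=\frac{\sum_{\{\theta,\theta'\}}|\Delta(\theta,\theta')|^2P(\theta)P(\theta')}{\sum_\theta|B(\theta)|^2P(\theta)}, \tag{14}$$

which is positive by Lemma 1(a) below. The $p(\theta)$ sum to one. Let $q(\theta,\theta')$ be the share of the pair $\{\theta,\theta'\}$ in the numerator of (14). Since $\Delta=W(\theta)B(\theta')-W(\theta')B(\theta)$, the Cauchy–Schwarz inequality gives

$$q(\theta,\theta')\le p(\theta)+p(\theta'). \tag{15}$$

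The same inequality gives

$$\min\Big\{\sum|u|^2/P:\ \sum Au=1,\ \sum Bu=0\Big\}=\frac1{TP(\xi)},\qquad\text{attained at }u=\frac{P\bar W}{TP(\xi)}. \tag{16}$$

Put $\delta(\xi)=\min(|\xi_1|,|\xi_2|)$. Let $\ell$ range over the four linear forms $\theta_1,\theta_2,\theta_1\pm\theta_2$. For a unit vector $v$, define

$$\chi_\ell=\big(-\partial_v\log|\sin(\ell/2)|\big)_+,\qquad\tilde\chi_\ell=\big(-\partial_v\log|\cos(\ell/2)|\big)_+ .$$

**Lemma 1** *Let $e\in\{(\pi,0),(0,\pi),(\pi,\pi)\}$.*

*(a) If $e\ne(\pi,\pi)$ or $\delta(\xi)\le\pi/2$, then $|\Delta(\xi/2,\xi/2+e)|\ge c$.*

*(b) Wherever no $\cos(\ell(\theta)/2)$ vanishes, $-\partial_v\log|\Delta(\theta,\theta+e)|\le C+C\sum_\ell\tilde\chi_\ell(\theta)$.*

*Proof* We have $A_1(t)B_1(t+\pi)=-2^{-N}e^{\mathrm it}|h(t)|^2$ and $|h(t)|=|2\cos(t/2)|^N|B_1(t+\pi)|$. For $e=(\pi,0)$, these identities and (4) give

$$|\Delta|=2^{-N}|A_1(\theta_2)B_1(\theta_2)|=\cos^{2N}(\theta_2/2)\,|B_1(\theta_2)B_1(\theta_2+\pi)|,$$

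and both claims follow. The case $e=(0,\pi)$ is symmetric.

For $e=(\pi,\pi)$ they give

$$4^N|\Delta|=\big||h(\theta_1)|^2+|h(\theta_2)|^2-1\big|=c_N\Big|\int_{\theta_1}^{\pi-\theta_2}\sin^{2N-1}y\,dy\Big|.$$

In the setting of (a), this is at least $|h(\pi/4)|^2-1/2>0$.

For (b), put $c_\pm=\cos((\theta_1\pm\theta_2)/2)$. Expand the integrand about the midpoint of the interval, using the addition formula and the binomial theorem. The integral equals $c_+c_-R$, where

$$R=\sum_{k=0}^{N-1}R_k\,c_+^{2k}c_-^{2(N-1-k)},\qquad R_k=\binom{2N-1}{2k}(1-c_-^2)^k\int_{-1}^1(1-c_+^2y^2)^{N-1-k}y^{2k}\,dy.$$

If $|c_-|\ge1/2$, the term $k=0$ shows that $R\ge c$, so $\partial_v\log R$ is bounded. Otherwise every $R_k$ is at least $c$, and $\partial_v\log R$ is a convex combination of the logarithmic derivatives of the summands. In both cases (b) follows. □

A *flow* of depth $m$ from $\xi$ assigns complex numbers $u$ to the tree of descendants of $\xi$ down to generation $m$. It equals $1$ at the root, and the children of each nonterminal vertex $\zeta$ satisfy $\sum Au=u(\zeta)$ and $\sum Bu=0$. Put $P_m=T^m1$. By (16) and induction, $1/P_m(\xi)$ is the minimum, over such flows, of $\sum|u|^2$ on generation $m$.

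For $\xi$ and $e$ as in Lemma 1(a), one step of a flow can be made with two children only:

$$u(\theta)=u(\xi)\,\frac{B(\theta+e)}{\Delta(\theta,\theta+e)},\qquad u(\theta+e)=-u(\xi)\,\frac{B(\theta)}{\Delta(\theta,\theta+e)},\qquad\theta=\xi/2. \tag{17}$$

Repeating this step at $\xi/2,\xi/4,\dots$ gives the *principal route* with side vertices $2^{-i}\xi+e$, $i\ge1$. Since $A(0)=1$ and $A(e)=0$, the first ratio in (17) is $1+O(|\theta|)$. Hence all values on the route and at its side vertices are bounded by $C|u(\xi)|$.

**Lemma 2** *Let $M_m=\max P_m$. Then $\kappa:=M_1<1$, and $M_m\le C\min P_m$ for all $m$.*

*Proof* By (14), each $P_m$ is smooth and positive. We have $P_1\le\sum|A|^2\le1$. The second inequality is strict unless $\xi=0$, and the first is strict at $\xi=0$. So $\kappa<1$. As $T$ is monotone and homogeneous, $M_m\le\kappa^iM_{m-i}$.

*Step 1: a bound away from four lines.* Let $Z$ be the union of the lines $\ell\in2\pi\mathbb Z$. At the children of a node outside $Z$, no $\sin(\ell/2)$ or $\cos(\ell/2)$ vanishes.

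Differentiate (14). The partial derivatives of $\log TP$ with respect to $\log P(\theta)$ and $\log|\Delta|^2$ are $p(\theta)$ and $q$ respectively, the former by (8). Also $\log|B|$ is smooth. Lemma 1(b) and (15) therefore give a constant $C_0$ such that

$$-\partial_v\log P_{m+1}(\xi)\le\frac12\sum_{2\theta=\xi}p(\theta)\Big[-\partial_v\log P_m(\theta)+C_0+C_0\sum_\ell\tilde\chi_\ell(\theta)\Big],\qquad\xi\notin Z.$$

Now $\cot y-\tan y=2\cot2y$. The two terms on the left have opposite signs, and one of them has modulus at most one. Hence $\chi_\ell(\theta)+\tilde\chi_\ell(\theta)\le2\chi_\ell(2\theta)+1$. Induction on $m$ yields

$$-\partial_v\log P_m\le5C_0+C_0\sum_\ell\chi_\ell\quad\text{outside }Z. \tag{18}$$

The set $Z$ cuts $\mathbb R^2$ into triangles. By (14) and the formulas in Lemma 1, $P_m$ is invariant under reflection in each line of $Z$. So $M_m$ is attained in every closed triangle.

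Integrate (18) along the segment from such a maximizer to an interior point $\xi$ of the same triangle. On this segment $|\sin(\ell/2)|$ is unimodal, so the integral of $\chi_\ell$ is at most $-\log|\sin(\ell(\xi)/2)|$. Writing $E_m=M_m/P_m$, we obtain

$$E_m(\xi)\le C\operatorname{dist}(\xi,Z)^{-4C_0}. \tag{19}$$

*Step 2: removing the singularity.* Fix $m_0$, and let $K=\max_{m\le m_0}\max E_m<\infty$. Note that $E_0=1$. Follow the principal route and continue optimally from its side vertices. This gives

$$E_m(\xi)\le C+C\sum_{i=1}^m\kappa^iE_{m-i}(2^{-i}\xi+e). \tag{20}$$

By symmetry assume $|\xi_1|\ge|\xi_2|$. We treat three cases in turn.

First let $\pi/4\le|\xi|_\infty\le3\pi/4$. Take $e=(\pi,\pi)$ if $|\xi_2|\le|\xi_1|/2$, and $e=(\pi,0)$ otherwise. With either choice, $\operatorname{dist}(2^{-i}\xi+e,Z)\ge c2^{-i}$ for all $i\ge1$. Bound finitely many terms of (20) by (19), and the rest by $K$. For every $\eta>0$ this gives $E_m(\xi)\le C_\eta+\eta K$ for $m\le m_0$.

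Next let $|\xi|_\infty\ge\pi/2$. One step (17) with $e=(\pi,0)$ leads to two nodes covered by the first case. So $E_m(\xi)\le C(C_\eta+\eta K)$.

Finally, for arbitrary $\xi$, use (20) with $e=(\pi,0)$. All side vertices are covered by the second case.

Thus $K\le C(C_\eta+\eta K)$, with $C$ independent of $\eta$ and $m_0$. Taking $\eta=1/(2C)$ proves the lemma. □

*The eigenfunction.* By Lemma 2, $cM_mM_{m'}\le M_{m+m'}\le M_mM_{m'}$. Hence $\lambda=\lim M_m^{1/m}$ lies in $(0,1)$, and $P_m\asymp\lambda^m$ uniformly.

The function $\bar P=\limsup\lambda^{-m}P_m$ satisfies $T\bar P\ge\lambda\bar P$. The sequence $\lambda^{-m}T^m\bar P$ is therefore increasing, and it is bounded. Since $TP(\xi)$ depends continuously on four values of $P$, the limit is an eigenfunction. Conversely, an eigenfunction bounded above and away from zero, with eigenvalue $\lambda'$, forces $P_m\asymp(\lambda')^m$. So $\lambda$ is unique, and $s^*<2N$.

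*The lower bound on $s^*$.* Fix $\xi$ with $\xi_1\ne0$, and use (17) with $e=(\pi,0)$ at every vertex. Passing to either of the two children $\theta$ multiplies $|u|$ by

$$\frac{|h(\theta_1)|}{|\cos(\theta_1/2)|^N\,|A_1(\theta_2)|}.$$

The terminal vertices are $2^{-m}(t,\xi_2)$, with $t\in\xi_1+2\pi\mathbb Z$ and $|t|\le2^m\pi$. By (13) and the product formula for cosines, $|u|\le C_\xi|t|^N|\hat\phi(t)|$ there. Hence, for $0<\tau<\min(r,N)$,

$$1/P_m(\xi)\le C_\xi\,4^{m(N-\tau)}\sum_{t\in\xi_1+2\pi\mathbb Z}|t|^{2\tau}|\hat\phi(t)|^2 .$$

The sum is finite for almost every $\xi_1$, so $\lambda\ge4^{\min(r,N)-N}$. Since $\lambda<1$, it follows that $r<N$ and $s^*\ge N+r$. The Haar value was found in Sect. 4. □

### Proofs of Theorems 2 and 3

From now on $P$ is the eigenfunction. Note that $16^N\lambda=4^{s^*}$. Additive functions have no mixed coefficients, so we may assume $f=f_0$.

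Let $f^{[j]}$ be the part of the Fourier series of $f$ with $|\nu|_\infty\ge2^{j-2}$. For $j\le L$, its scaling coefficients satisfy

$$\big\|a_j[f^{[j]}]\big\|_{\ell^2}\le C2^{-js}\|f^{[j]}\|_{H^s}. \tag{21}$$

For $L=\infty$ and $s\ge0$, this follows from Bessel's inequality. For $L<\infty$ and $s>d/2$, use $\|a_j\|\le\|a_L\|$ and apply Cauchy–Schwarz within each residue class modulo $2^L$. In each class, the sum of $|\nu|^{-2s}$ over $|\nu|_\infty\ge2^{j-2}$ is at most $C4^{-js}$.

**Lemma 3** *Let $j<J\le L$, and let $\bar u_j^J$ be given by (10) with $w^S$ in place of $Y^S$. Under the conditions of (21),*

$$\sum_{\xi\in\Theta_j}|\bar u_j^J(\xi)-u_j(\xi)|^2\le C\,16^{Nj}4^{s^*(J-j)}4^{-sJ}\|f^{[J]}\|_{H^s}^2 .$$

*In model (1), the errors $\hat u_j^J(\xi)-\bar u_j^J(\xi)$ have mean zero and second moment at most $Cn^{-1}16^{Nj}4^{s^*(J-j)}$. Errors at distinct nodes of $\Theta_j$ are orthogonal, even if different pairs $S$ are used.*

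*Proof* For a descendant $\theta\in\Theta_i$ of $\xi$, let $\mathcal W(\theta)$ be the product of the factors $(A-zB)h_S$ along the path from $\xi$ to $\theta$. By (4) and $TP=\lambda P$, we have $\sum_\theta|\mathcal W(\theta)|^2P(\theta^S)=\lambda^{i-j}P(\xi^S)$ for $i<J$. The factors in the last step are bounded. Hence

$$\sum_\theta|\mathcal W(\theta)|^2\le C\lambda^{i-j},\qquad j\le i\le J.$$

By (7), $u_j$ obeys the same recursion as $\bar u_j^J$. Therefore

$$u_j(\xi)-\bar u_j^J(\xi)=\sum_{\theta\in\Theta_J}\mathcal W(\theta)u_J(\theta),$$

the sum being over descendants of $\xi$. The choice of $z$ at level $J-1$ makes $\mathcal W(\theta)$ vanish unless $|\theta|_\infty\ge\pi/2$. At such nodes $a_J$ depends only on $f^{[J]}$, by (6). Distinct $\xi$ have disjoint sets of descendants, and $|u_J|\le C4^{NJ}|a_J|$. The first claim now follows from Cauchy–Schwarz and (21).

The variables $Y_i^S(\theta)-w_i^S(\theta)$ are orthogonal for distinct $(i,S,\theta)$, with second moment $\sigma^2/n$. This gives the orthogonality, and bounds the second moment by $Cn^{-1}\sum_{i=j}^{J-1}16^{Ni}\lambda^{i-j}$. □

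We now construct interactions with small mixed coefficients. The flows given by (16) control mixed differences, but the Sobolev norm is more sensitive to frequencies near the axes. The next lemma shows that this costs only a constant factor.

Let $s>N$ and $s\ne s^*$. Put

$$\Lambda=4^{s-2N},\qquad\lambda_s=\min(\lambda,\Lambda),\qquad I(\theta)=\frac{|\theta|^{2s}}{|\theta_1\theta_2|^{2N}} .$$

Let $V_m(\xi)$ be the minimum, over flows from $\xi$, of $\sum(1+I)|u|^2$ on generation $m$. Call $\xi$ *remote* if $\delta(\xi)\ge\pi/2$.

**Lemma 4** *For remote $\xi$, $V_m(\xi)\le C\lambda_s^{-m}$.*

*Proof* Let $K_m$ be the supremum of $\lambda_s^iV_i(\xi)$ over $i\le m$ and remote $\xi$, and put $K_{-1}=0$. Passing to a child reduces $\delta$ by at most a factor two, so each $K_m$ is finite.

Suppose $0<\delta(\xi)<\pi/2$. The principal route with $e=(\pi,\pi)$ has remote side vertices. Moreover $I(2^{-m}\xi)=\Lambda^{-m}I(\xi)\le C\Lambda^{-m}\delta(\xi)^{-2N}$. Since $\lambda_s<1$,

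$$\lambda_s^mV_m(\xi)\le C\big[1+(\lambda_s/\Lambda)^m\delta(\xi)^{-2N}+K_{m-1}\big]. \tag{22}$$

Call the flow that uses the minimizer in (16) at every vertex the *eigenflow*. Consider the Markov chain that moves to the child $\theta$ with probability $p(\theta)$. On generation $k$, the eigenflow satisfies

$$|u(\theta)|^2\le C\lambda^{-k}\,\mathbb P(\text{the chain visits }\theta). \tag{23}$$

*The case $s<s^*$.* Here $\lambda_s=\Lambda<\lambda$. From a remote node $\xi$, follow the eigenflow for $k$ steps. Then apply (22) at the non-remote vertices and the definition of $K_{m-1}$ at the remote ones. For $m\ge k\ge1$,

$$\Lambda^mV_m(\xi)\le C(\Lambda/\lambda)^k(4^{Nk}+K_{m-1}).$$

Choose $k$ with $C(\Lambda/\lambda)^k\le1/2$. It follows that $K_m$ is bounded.

*The case $s>s^*$.* We first show that the chain, started at a remote node, satisfies at any fixed time

$$\mathbb P\big(\delta<2^{-k}\pi/2\big)\le Ce^{-ck},\qquad k=0,1,\dots. \tag{24}$$

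A non-remote node $\zeta$ has the non-remote child $\zeta/2$ and the remote child $\zeta/2+(\pi,\pi)$. By Lemma 1(a) and (15), one of them has probability at least $c$. If $|\zeta|$ is small, the formula for $z$ gives $|z|\ge c$, while $A$ is small at the remote child. In that case the remote child has probability at least $c$.

So from any non-remote node the chain reaches a remote one within a bounded number of steps, with probability bounded below. The event in (24) forces the last $k+1$ states to be non-remote. This proves (24).

Put $\epsilon=(s-s^*)/N$, so that $\lambda/\Lambda=4^{-\epsilon N}$, and let $m\ge1$. Follow the eigenflow from a remote node $\xi$. Stop each branch at the first vertex whose remaining depth $l$ satisfies $l=0$ or $\delta<2^{-\epsilon l}\pi/2$.

The parent of a stopping vertex $\theta$ was not stopped, so $\delta(\theta)\ge c2^{-\epsilon l}$. By (22), or directly when $l=0$, we get $\lambda^lV_l(\theta)\le C(1+K_{l-1})$. Summing over the stopping vertices with (23) and (24) gives

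$$K_m\le C+C\sum_{l<m}e^{-cl}K_{l-1}.$$

The discrete Gronwall inequality shows that $K_m$ is bounded. □

**Lemma 5** *Let $s>N$, $s\ne s^*$ and $2\le J\le L\le\infty$, with $J$ finite. There is a real interaction $F_J(x_1,x_2)$ whose mixed coefficients vanish at all levels below $J$, and which satisfies*

$$\|F_J\|_2=1,\qquad\|F_J\|_{H^s}\le C2^{J(s-s^*)_+}.$$

*If $s>s^*$, its remaining mixed coefficients have $\ell^2$-norm at most $C2^{-Js^*}$.*

*Proof* Since $h(0)=1$ and $g(0)=0$, it suffices to treat $d=2$. The four children $(\pm\pi/2,\pm\pi/2)$ of $(\pi,\pi)$ are remote. Fix a nonzero vector $u_2$ supported on them with $\sum Au_2=\sum Bu_2=0$. Extend it to level $J$ by multiples of the flows of Lemma 4, so that

$$\sum(1+I)|u_J|^2\le C\lambda_s^{-J}.$$

The vector $u_J$ is supported on nodes $2\pi2^{-J}\nu$ with $\nu_1,\nu_2$ odd and $|\nu|_\infty<2^{J-1}$. By (6) and (13), exactly one trigonometric polynomial $F$ with these frequencies produces this $u_J$. It is an interaction, and

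$$\|F\|_{H^s}^2\asymp\Lambda^J\sum I|u_J|^2\le C(\Lambda/\lambda_s)^J=C4^{J(s-s^*)_+}.$$

By (7), its mixed coefficients vanish below level $J$. Also $\|F\|_2\ge\|a_2\|\ge c$.

For $j\ge J$, each node of $\Theta_j$ receives at most one frequency. So (7) and (13) give $\|u_j\|\le C\|u_J\|$ and $\|w_j^{\{1,2\}}\|\le C4^{-Nj}\|u_J\|$. When $s>s^*$, the squares of the latter norms sum to at most $C16^{-NJ}\lambda^{-J}=C4^{-s^*J}$.

The wavelet transform is real. We may therefore take the larger of $\operatorname{Re}F$ and $\operatorname{Im}F$ in $L^2$ and normalize it. □

**Proof of Theorem 2** Take $L=\infty$.

(a) Here $\bar u_j^J=0$. Apply Lemma 3 with $s=s^*$ and let $J\to\infty$. Since $\|f^{[J]}\|_{H^{s^*}}\to0$, we get $u_j=0$ for every $j$ and every pair $S$. Thus $a_j=0$ on $\Theta_j^0$. By (6), $a_j(2\pi2^{-j}\nu)\to\hat f(\nu)$ as $j\to\infty$. So $\hat f(\nu)=0$ whenever $\nu$ has at least two nonzero coordinates.

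(b) We may assume $N<s<s^*$. The functions $F_J$ of Lemma 5 are bounded in $H^s$, so a subsequence converges in $L^2$. Its limit is an interaction in $H^s$ with unit $L^2$-norm, and all its mixed coefficients vanish. □

**Proof of Theorem 3** For (a), apply Lemma 5 with $J=L$ and a smoothness index in $(\max(s,N),s^*)$. A small fixed multiple of $F_L$ has the required properties. We now assume $s>s^*$.

*Lower bounds.* Let $\rho_n'=o(n^{-(s-s^*)/(2s)})$ and $J=\lfloor(2s)^{-1}\log_2n\rfloor$. By Lemma 5, $\rho_n'F_J\in\mathcal F(\rho_n')$ for large $n$. Its mixed coefficients have norm at most $C\rho_n'2^{-Js^*}=o(n^{-1/2})$. The total variation distance between the two laws of the empirical mixed coefficients therefore tends to zero.

For $\rho_n'=o(n^{-2s/(4s+d)})$ we use Ingster's argument (Ingster and Suslina 2003), which applies to all tests. For large $n$, the $D=2^{dj_n}$ interactions $\prod_l\sqrt2\cos(2\pi\nu_lx_l)$, $1\le\nu_l\le2^{j_n}$, are orthonormal both in $L^2$ and on the grid. Give them independent symmetric coefficients $\pm\rho_n'/\sqrt D$. The resulting functions lie in $\mathcal F(\rho_n')$ for large $n$. The null second moment of the likelihood ratio is

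$$\cosh^D\!\Big(\frac{n\rho_n'^2}{D\sigma^2}\Big)\le\exp\Big(\frac{n^2\rho_n'^4}{2D\sigma^4}\Big)\to1 .$$

This proves Definition 1(i) in cases (b) and (c).

*Upper bound: the signal.* Let $X$ be the vector $\hat X$ in (11) with $u_j$ in place of its estimator. Then $|X_j(\xi)|\asymp|\xi|_\infty^N|a_j(\xi)|$.

Put $a_j^0=a_j\mathbf 1_{\Theta_j^0}$. Because $h(\pi)=0$, these vectors satisfy (5) for $S=\emptyset$. The transform (5) is unitary and $|g(t)|\le C|t|^N$, so

$$\|a_j^0\|^2-\|a_{j-1}^0\|^2\le C\sum_{\xi\in\Theta_j^0}|\xi|_\infty^{2N}|a_j(\xi)|^2 .$$

As $a_0^0=0$, summation gives $\|a_{j_n}^0\|\le C\|X\|$. The frequencies of $f_0-f_0^{[j_n]}$ fall on distinct nodes of $\Theta_{j_n}^0$. Hence (6), (13) and (21) yield

$$\|f_0\|_2\le C\|X\|+C2^{-j_ns}\le C\|X\|+C\rho_n. \tag{25}$$

*Upper bound: the errors.* The block $\mathcal B_{ji}$ has at most $CD_{ji}$ nodes. Put $v_{ji}=n^{-1}4^{Ni+s^*(J_{ji}-j)}$, and note that $4^{-sJ_{ji}}\asymp\sqrt{D_{ji}}/n$. By Lemma 3, the squared bias of $\hat X$, summed over this block, is at most $Cv_{ji}\sqrt{D_{ji}}$. The errors in the block are orthogonal, with second moments at most $Cv_{ji}$.

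With $\gamma=(s-s^*)/(4s)$, direct substitution gives

$$v_{ji}\sqrt{D_{ji}}\asymp n^{-4\gamma}\,4^{-(s^*-N-\gamma)i}\,4^{(\gamma d-s^*)(j-i)}.$$

By Theorem 1, $s^*-N\ge1/2>\gamma$. Consequently

$$R_n^2:=\sum_{j\le j_n}\sum_{i<j}v_{ji}\sqrt{D_{ji}}\le Cn^{-4\gamma}\sum_{k=1}^{j_n}4^{(\gamma d-s^*)k}.$$

The right side is of order

- $n^{-(s-s^*)/s}$ if $\gamma d<s^*$;
- $n^{-4s/(4s+d)}$ if $\gamma d>s^*$;
- $\rho_n^2\ln n$ if $\gamma d=s^*$.

Thus $R_n\le C\rho_n$ in case (b), and $R_n\le C\rho_n\sqrt{\ln n}$ in case (c).

*Upper bound: the power.* Write $\hat X=\bar X+\eta$ with $\bar X=\mathbb E\hat X$. Then

$$U=\|\bar X\|^2+2\operatorname{Re}\langle\bar X,\eta\rangle+\|\eta\|^2,$$

and $\bar X=0$ under $H_0$. On one block, $\eta=\Gamma\varepsilon$ for a matrix $\Gamma$ such that $\Gamma\Gamma^*$ is diagonal with entries at most $Cv_{ji}$. So

$$\operatorname{Var}\|\Gamma\varepsilon\|^2\le2\operatorname{tr}\big[(\Gamma\Gamma^*)^2\big]\le CD_{ji}v_{ji}^2.$$

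Adding standard deviations over the blocks gives

$$\operatorname{sd}\big(\|\eta\|^2\big)\le CR_n^2,\qquad\operatorname{sd}\big(\operatorname{Re}\langle\bar X,\eta\rangle\big)\le CR_n\|\bar X\|.$$

By Chebyshev's inequality, the critical value of $\varphi_n$ is at most $\mathbb E\|\eta\|^2+C_\alpha R_n^2$. By the same inequality, the power is at least $1-\beta$ once $\|\bar X\|\ge C_{\alpha,\beta}R_n$. Finally, (25) and the bias bound give

$$\|\bar X\|\ge c\|f_0\|_2-C\rho_n-CR_n .$$

This proves the upper bounds in (b) and (c). □

## References

Abramovich, F., De Feis, I., Sapatinas, T. (2009). Optimal testing for additivity in multiple nonparametric regression. *Annals of the Institute of Statistical Mathematics*, *61*, 691–714.

Ayoush, R., Stolyarov, D., Wojciechowski, M. (2021). Sobolev martingales. *Revista Matemática Iberoamericana*, *37*, 1225–1246.

Barry, D. (1993). Testing for additivity of a regression function. *Annals of Statistics*, *21*, 235–254.

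Chou, K. C., Willsky, A. S., Nikoukhah, R. (1994). Multiscale systems, Kalman filters, and Riccati equations. *IEEE Transactions on Automatic Control*, *39*, 479–492.

Daubechies, I. (1992). *Ten lectures on wavelets*. Philadelphia: SIAM.

De Canditiis, D., Sapatinas, T. (2004). Testing for additivity and joint effects in multivariate nonparametric regression using Fourier and wavelet methods. *Statistics and Computing*, *14*, 235–249.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, *22*, 238–270.

Eirola, T. (1992). Sobolev characterization of solutions of dilation equations. *SIAM Journal on Mathematical Analysis*, *23*, 1015–1030.

Eubank, R. L., Hart, J. D., Simpson, D. G., Stefanski, L. A. (1995). Testing for additivity in nonparametric regression. *Annals of Statistics*, *23*, 1896–1920.

Golubov, B. I. (1964). On Fourier series of continuous functions with respect to a Haar system. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, *28*, 1271–1296.

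Härdle, W., Sperlich, S., Spokoiny, V. (2001). Structural tests in additive regression. *Journal of the American Statistical Association*, *96*, 1333–1347.

Ingster, Yu. I., Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Lemmens, B., Nussbaum, R. (2012). *Nonlinear Perron–Frobenius theory*. Cambridge: Cambridge University Press.

Lippert, L., Potts, D., Ullrich, T. (2021). Fast hyperbolic wavelet regression meets ANOVA. arXiv:2108.13197.

Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics*, *5*, 232–242.

Villemoes, L. F. (1994). Wavelet analysis of refinement equations. *SIAM Journal on Mathematical Analysis*, *25*, 1433–1460.
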